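# Monotonicity of Perturbation Bounds in Fractional Graph Dynamics: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we revisit the theorem behind the robustness analysis of graph neural fractional-order differential equation (FDE) models. The output perturbation of such a model is controlled by the Mittag-Leffler factor $E_\beta(LT^\beta)$, where $\beta$ is the order, $L$ is a Lipschitz constant and $T$ is the integration time. Kang et al. (2024) showed that, for $L<1$ and large $T$, this factor increases with $\beta$ on any given interval $[\epsilon,1]$. Their proof differentiates and estimates a contour integral. We give a short proof from the defining series, using two elementary inequalities and one shift of the summation index. The proof also yields a stronger statement: the factor increases on all of $(0,1]$ once $T\ge 4/(1-L)$. This threshold does not depend on $\epsilon$ and has the optimal order as $L\to1$.

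## 1 Introduction

Continuous graph neural networks describe the evolution of node features by a differential equation. Models such as GRAND (Chamberlain et al. 2021) use an ordinary time derivative. The FROND framework replaces it with a Caputo derivative:

$$
D_t^\beta \mathbf X(t)=\mathcal F(\mathbf W,\mathbf X(t)),\qquad \mathbf X(0)=\mathbf X_0,\qquad 0<\beta\le1. \tag{1}
$$

Here $\mathbf W$ is the adjacency matrix, $\mathbf X_0$ holds the input features, and $\mathbf X(T)$ is the output.

Kang et al. (2024) study how the order $\beta$ affects sensitivity to changes in $\mathbf X_0$ and $\mathbf W$. Classical estimates bound the change in the output by a multiple of

$$
f(\beta)=E_\beta(LT^\beta),
$$

where $L\ge0$ is the Lipschitz constant of $\mathcal F$. Their main result (Theorem 3 of that paper) says that, given $\epsilon>0$ and $L<1$, the function $f$ increases on $[\epsilon,1]$ for all sufficiently large $T$. A smaller order therefore gives a tighter bound.

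Their proof writes $f$ as an exponential term plus a contour integral. It differentiates both parts, bounds the distance from a pole to the contour, and estimates two complex integrals uniformly in $\beta$. The power series looks less promising at first, since for every $T$ all but finitely many of its terms have negative derivative in $\beta$. However, *one linear inequality between consecutive terms controls the whole differentiated series.*

This paper makes two contributions:

- We prove the monotonicity theorem with no integral representation of $E_\beta$, no asymptotic expansion, and no split into a main term and a remainder.
- We replace "sufficiently large $T$" by the explicit condition $T\ge4/(1-L)$, and the interval $[\epsilon,1]$ by $(0,1]$.

## 2 Related Work

### 2.1 Integral Representations

The closest work is that of Kang et al. (2024), which contains the only earlier proof of the theorem known to us. Contour integrals are also used to prove large-time monotonicity in inverse problems for the order of a derivative (Alimov and Ashurov 2021).

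Simon (2015) gives the real representation $E_\beta(x^\beta)=e^x/\beta-\varphi_\beta(x)$ for $0<\beta<1$, with $\varphi_\beta$ completely monotone. Gerhold and Simon (2023) use it to prove log-concavity in $x$. This representation could replace the contour in the original proof, although the $\beta$-derivative of the remainder would still need a uniform estimate. It also shows that $u(x)=E_\beta(x^\beta)$ satisfies $u''\le u'$, which is a sharper form of our inequality (8). We obtain (8) directly from the series.

### 2.2 Series Methods

Termwise differentiation in the order is standard; see Rogosin, Giraldi, and Mainardi (2024). Ashurov and Sulaymonov (2025), who credit ideas of G. Li, Z. Wang, X. Jia and Y. Zhang, combine it with digamma bounds and a comparison of consecutive terms. They treat the alternating series $E_\beta(-t^\beta)$ for small $t$.

Our estimate of a gamma quotient is of the type due to Wendel (1948) and Gautschi (1959). Our index shift is modeled on the Poisson identity used by Chen (1975). The normalized terms of the series form the generalized Poisson law studied by Chakraborty and Ong (2014). *What we add is a combination of these familiar tools that handles positive arguments and large times, uniformly in the order.*

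## 3 Preliminaries

### 3.1 Notation

**Definition 1 (Mittag-Leffler function).** For $\beta>0$, set $E_\beta(z)=\sum_{k\ge0}z^k/\Gamma(\beta k+1)$.

For fixed $L$ and $T$, we write

$$
a_k=\frac{L^kT^{\beta k}}{\Gamma(\beta k+1)},\qquad f(\beta)=\sum_{k\ge0}a_k,\qquad S(\beta)=\sum_{k\ge1}k\,a_k .
$$

Derivatives at $\beta=1$ are taken from the left.

### 3.2 Two Elementary Inequalities

The digamma function $\psi=(\ln\Gamma)'$ is increasing on $(0,\infty)$ because $\Gamma$ is log-convex. The identity $\Gamma(x+1)=x\Gamma(x)$ says that the average of $\psi$ over $[x,x+1]$ is $\ln x$. Hence

$$
\ln x\le\psi(x+1)\le\ln(x+1)\qquad(x>0). \tag{2}
$$

Taking $u=y/x$ in $\ln u\le u-1$ gives

$$
x\ln\frac xy\ge x-y\qquad(x,y>0). \tag{3}
$$

## 4 Methodology

This section contains two statements:

- Theorem 1 is the classical perturbation bound. It explains the role of $f$ and is not used in the proof of Theorem 2.
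- Theorem 2 is the monotonicity theorem in its strengthened form.

### 4.1 Perturbation Bound

**Theorem 1** (cf. Diethelm 2010, Theorems 6.20 and 6.21). *Let $\mathbf X$ and $\tilde{\mathbf X}$ be continuous solutions of (1) on $[0,T]$ with data $(\mathcal F,\mathbf W,\mathbf X_0)$ and $(\tilde{\mathcal F},\tilde{\mathbf W},\tilde{\mathbf X}_0)$. On a set containing both trajectories, suppose that $\mathcal F(\mathbf W,\cdot)$ is $L$-Lipschitz with $L>0$, and that $\tilde{\mathcal F}(\tilde{\mathbf W},\cdot)$ is continuous and differs from it by at most $\delta$ in norm. Then*

$$
\|\mathbf X(T)-\tilde{\mathbf X}(T)\|\le c\,f(\beta),\qquad c=\|\mathbf X_0-\tilde{\mathbf X}_0\|+\delta/L.
$$

*Proof.* By the integral form of (1), the continuous nonnegative function $v=\|\mathbf X-\tilde{\mathbf X}\|+\delta/L$ satisfies $v(t)\le c+\frac{L}{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}v(s)\,\mathrm ds$. The fractional Grönwall lemma (Diethelm 2010, Lemma 6.19) states that every such function obeys $v(t)\le cE_\beta(Lt^\beta)$. ∎

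**Remark 1.** The constant $c$ does not involve $\beta$. For fixed $L$ and fixed perturbation sizes, comparing the bounds at different orders amounts to comparing values of $f$.

### 4.2 Monotonicity in the Fractional Order

**Theorem 2.** *Let $0<L<1$ and $T>0$. For every $\beta\in(0,1]$,*

$$
Tf'(\beta)\ge\big((1-L)T-3-\beta\big)\,S(\beta). \tag{4}
$$

*In particular, if $T\ge4/(1-L)$, then $f(\beta)=E_\beta(LT^\beta)$ is strictly increasing on $(0,1]$.*

*Proof.* The complete argument is in Appendix A. ∎

**Remark 2.** Restricting to $[\epsilon,1]$ gives Theorem 3 of Kang et al. (2024), with one threshold for all $\epsilon$. The only other Lipschitz constant below $1$ is $L=0$, for which $f\equiv1$.

**Remark 3.** The hypotheses leave little room for improvement. The classical identities $E_1(z)=e^z$ and $E_{1/2}(z)=e^{z^2}(1+\operatorname{erf}z)$ give

$$
\frac{f(1/2)}{f(1)}=e^{-L(1-L)T}\big(1+\operatorname{erf}(L\sqrt T)\big).
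$$

If $L\ge1$, this ratio exceeds $1$ for every $T>0$, so the condition $L<1$ is necessary. If $3/4\le L<1$ and $T=\frac1{2(1-L)}$, then $L\sqrt T>1$, and the ratio exceeds $e^{-1/2}(1+\operatorname{erf}1)>1.1$. Thus the constant $4$ in the threshold cannot be replaced by $1/2$, and the order $1/(1-L)$ is optimal as $L\to1$.

## 5 Conclusion

We have derived the monotonicity of the FROND perturbation bound from the Mittag-Leffler series and the log-convexity of the gamma function. The argument covers all orders in $(0,1]$ at once and gives an explicit integration time beyond which a smaller order has a smaller bound. Like the original theorem, it compares upper bounds on the output perturbation, rather than the perturbations themselves.

## Appendix A: Proof of Theorem 2

For $x\ge0$ we have $\Gamma(x+1)\ge\int_T^\infty t^xe^{-t}\,\mathrm dt\ge T^xe^{-T}$, so $0<a_k\le e^TL^k$. Also, $\psi(1)\le\psi(\beta k+1)\le\ln(k+1)$. Since $L<1$, every series below converges absolutely and uniformly for $\beta\in(0,1]$. This justifies termwise differentiation and reindexing.

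**Derivative Analysis:** Differentiating the series, and then applying (2) and (3), we get

$$
\begin{aligned}
Tf'(\beta)&=\sum_{k\ge1}ka_k\,T\big(\ln T-\psi(\beta k+1)\big)\\
&\ge\sum_{k\ge1}ka_k\,T\ln\frac{T}{\beta k+1}
\;\ge\;\sum_{k\ge1}ka_k\,(T-1-\beta k).
\end{aligned}\tag{5}
$$

**Consecutive Term Analysis:** For $k\ge1$, the lower bound in (2) and the inequality $L\le L^\beta$ give

$$
\frac{a_k}{a_{k+1}}-1\;\ge\;\ln\frac{a_k}{a_{k+1}}
=\int_{\beta k}^{\beta k+\beta}\psi(x+1)\,\mathrm dx-\ln(LT^\beta)
\;\ge\;\beta\ln\frac{\beta k}{LT}. \tag{6}
$$

Multiply by $ka_{k+1}$ and apply (3) with $x=\beta k$ and $y=LT$:

$$
(\beta k-LT)\,a_{k+1}\le k\,(a_k-a_{k+1}). \tag{7}
$$

This also holds for $k=0$, where the left side is negative and the right side is zero. Now multiply (7) by $k+1$, sum over $k\ge0$, and shift the index in the terms containing $a_{k+1}$:

$$
\sum_{k\ge1}ka_k\,(\beta k-\beta-LT)\le\sum_{k\ge1}\big(k(k+1)-(k-1)k\big)a_k=2S(\beta). \tag{8}
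$$

Thus $\beta\sum_{k\ge1}k^2a_k\le(LT+\beta+2)S(\beta)$, and substituting this into (5) proves (4).

Finally, $S(\beta)>0$. If $(1-L)T\ge4$, then (4) gives $f'>0$ on $(0,1)$. Since $f$ is continuous on $(0,1]$, it is strictly increasing there. ∎
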